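\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheoremstyle{slanted}{}{}{\slshape}{}{\bfseries}{.}{ }{}
\theoremstyle{slanted}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ell}{\mathcal{E}_p}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\app}[1]{\refstepcounter{section}\setcounter{equation}{0}\section*{Appendix \thesection: #1}}

\begin{document}

\title{Testing elliptical symmetry against clusters:\\ optimal rates and spherical designs}
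\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large an independent perturbation of an elliptical vector must be for the loss of ellipticity to be detectable, when the location, the scatter and the radial distribution are unknown. For mixtures of $k$ translates of an elliptical law in $\R^p$, $p\ge2$, the minimax rate is $n^{-1/(4k)}$ if the components are normal. For every other regular law, and weights bounded away from zero, it is $n^{-1/(2\tau)}$, where $\tau-1$ is the largest strength of a Euclidean design with at most $k$ points. In particular, $\tau=2$ when $k\le p$, $\tau=k$ in the plane, and $\tau$ has order $k^{1/(p-1)}$ for large $k$. One affine invariant test attains all these rates, and its sample size is optimal up to a constant at each individual mixture. The test keeps its level for every sample size and every elliptical distribution, without moment conditions.

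\medskip
\noindent\textbf{Key Words:} Elliptical symmetry, Finite mixtures, Local alternatives, Minimax testing, Spherical designs

\noindent\textbf{AMS Subject Classification:} 62H15; 62G10; 62C20; 05B30
\end{abstract}

\section{Introduction}\label{intro}

Elliptical distributions are the usual reference model in robust multivariate analysis. They keep the notions of center and scatter of the normal model and leave the radial distribution free, which allows for arbitrarily heavy tails. This freedom has a cost when the model is checked: a sample made of several displaced groups may pass for a single elliptical sample with another radial distribution.

Building on the conditional tests of Zhu and Neuhaus (2003), Bianco, Boente and Rodrigues (2015) gave a test of elliptical symmetry that does not need finite moments. They studied it under the alternatives $Z+\Delta Y$, with $Z$ elliptical, and found nontrivial power at $\Delta=n^{-1/(2m)}$ for an integer $m$ that depends on $Y$ and on their statistic. This leaves open which perturbations can be detected by \textsl{some} test. We answer this question when $Y$ is independent of $Z$. The distance from $Z+Y$ to the whole elliptical family turns out to be governed by the variation of the cumulants of $a\tr Y$ over the directions $a$. The formula is the same for all regular radial laws but one: only a normal $Z$ can absorb the covariance of $Y$ in its scatter matrix.

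The consequences are strongest when $Y$ takes $k$ values, so that the data consist of $k$ clusters. For normal clusters, the worst case requires $n\asymp\Delta^{-4k}$ observations. For any other regular law it requires $n\asymp\Delta^{-2\tau}$, and the least favourable cluster centers form a design, such as a regular polygon, a simplex, or the minimal vectors of the $E_8$ or Leech lattice. For instance, ten clusters in $\R^{10}$ require of order $\Delta^{-40}$ observations if they are normal, and $\Delta^{-4}$ if they are Student or Cauchy.

Slow rates are well known for mixtures with a known or parametric kernel, see Chen (1995) and Heinrich and Kahn (2018). The closest result is due to Wu and Yang (2020), who obtained the estimation rate $n^{-1/(4k)}$ for univariate normal mixtures with unknown variance. Our lower bound in the normal case uses their Gauss quadrature construction. We also borrow the use of moment matrices from Lindsay (1989). Expansions of divergences in moment differences appear in Bandeira \textsl{et al.} (2019), and complex moments of planar mixtures in Hundrieser \textsl{et al.} (2025). Bordes \textsl{et al.} (2006) and Hunter \textsl{et al.} (2007) estimate mixtures of two or three translates of an unknown symmetric law on the line, and Hallin and Ley (2014) describe an exceptional role of the normal law in skew--symmetric models. To our knowledge, optimal rates for separating mixtures from the full elliptical family, and their relation with designs, are new.

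Section \ref{test} defines the test and Section \ref{main} states the main results. Section \ref{values} gives values of $\tau$. All proofs are in Appendices A to C.

\section{Test statistic}\label{test}

Throughout, $p\ge2$ is fixed, $\Sp$ is the unit sphere of $\R^p$, and $O$ is a uniformly distributed orthogonal matrix independent of all other variables. A vector $Z$ is spherical if $OZ\sim Z$. The family $\Ell$ consists of the laws of $\mu+\Sigma^{1/2}Z$, with $Z$ spherical and $\Sigma$ positive definite. Given i.i.d.\ observations $X_1,\dots,X_n$ with law $P$ and empirical measure $P_n$, we test $H_0:P\in\Ell$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every $P\in\Ell$.

Tests for this hypothesis include those of Beran (1979), Koltchinskii and Sakhanenko (2000), Albisetti \textsl{et al.} (2020), Tang and Li (2024) and, in high dimension, Wu \textsl{et al.} (2026) and Zhang and Feng (2026). Babi\'c \textsl{et al.} (2021) obtain optimal tests against generalized skew--elliptical alternatives.

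Let $d(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over closed halfspaces $H$. Let $d_H$ be the Hellinger distance, $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Define
$$D(P)=\inf_{Q\in\Ell}d(P,Q),\qquad D_H(P)=\inf_{Q\in\Ell}d_H(P,Q).$$
Both are affine invariant and $D\le D_H$. We write $D(X)$ and $D_H(X)$ when $X\sim P$.

For $b\in\R^p$ and a positive definite $A$, let $P_n^{b,A}\in\Ell$ be the law of $b+A^{1/2}OA^{-1/2}(X-b)$ with $X\sim P_n$. It keeps the Mahalanobis distances of the data and makes their directions uniform, as the bootstrap of Bianco \textsl{et al.} (2015) does. The test statistic is
$$T_n=\sqrt n\,\inf_{b,A}d(P_n,P_n^{b,A}).$$
By the Vapnik--Chervonenkis and bounded differences inequalities (Devroye and Lugosi, 2001, Chapters 2--4), there is an absolute constant $K$ such that, for all $P$, $n$ and $\alpha\in(0,1)$,
\begin{equation}\label{vc}
\Prob\{\sqrt n\,d(P_n,P)>c_\alpha\}\le\alpha,\qquad c_\alpha=K\sqrt p+\sqrt{\log(1/\alpha)/2}.
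\end{equation}
We reject $H_0$ when $T_n>2c_\alpha$.

\begin{proposition}\label{prop}
For every $n$, the test based on $T_n$ has level $\alpha$, and its power at $P$ is at least $1-\beta$ if $\sqrt n\,D(P)>2c_\alpha+c_\beta$. Any test of level $\alpha$ has power at most $\alpha+\sqrt n\,D_H(P)$ at $P$.
\end{proposition}

\begin{remark}
The statistic combines two classical devices, minimum distance (Donoho and Liu, 1988) and symmetrization of the empirical measure (Koltchinskii and Sakhanenko, 2000). As an infimum of a Borel function over $(b,A)$, it is universally measurable. The critical value is conservative, and we do not study the numerical computation of $T_n$. The point of Proposition \ref{prop} is that the test is rate optimal wherever the weak distance $D$ and the strong distance $D_H$ have the same order.
\end{remark}

\section{Behaviour under the alternative}\label{main}

We consider observations distributed as $\mu+\Sigma^{1/2}(Z+Y)$, where $Z$ is spherical, $\Prob(Z=0)<1$, and $Y$ is centered and independent of $Z$. By invariance we take $\mu=0$ and $\Sigma=I$. A normal $Z$ is taken to be standard normal.

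The bounds on the power of our test need no further assumption on $Z$. For their optimality we assume that $Z$ is \textsl{regular}, that is, it has a positive smooth density $f$ such that, for all $j\ge1$ and $M>0$,
$$\int\frac{\sup_{\|y\|\le M}\|\nabla^jf(x+y)\|^2}{\inf_{\|y\|\le M}f(x+y)}\,dx<\infty .$$

\begin{remark}
The normal law is regular, since the integrand is at most a polynomial times $\exp(3M\|x\|-\|x\|^2/2)$. Every multivariate $t$ law, including the Cauchy, is regular, because $\|\nabla^jf\|\le C_jf$ and $f(x+y)/f(x)$ is bounded above and below for $\|y\|\le M$. Finite mixtures of regular spherical laws are regular by the Cauchy--Schwarz inequality.
\end{remark}

\subsection{General perturbations}

Let $\kappa_j(a)$ be the $j$th cumulant of $a\tr Y$, a homogeneous polynomial of degree $j$ in $a$, and let $\Gamma$ be the covariance matrix of $Y$. Write $\osc F=\max_{\Sp}F-\min_{\Sp}F$. The anisotropy of $Y$ up to order $L$ is
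$$\A_L(Y)=\begin{cases}\sum_{j=2}^L\osc\kappa_j&\text{if $Z$ is not normal,}\\[3pt]
\sum_{j=3}^L\osc\kappa_j\big((I+\Gamma)^{-1/2}\,\cdot\,\big)&\text{if $Z$ is normal.}\end{cases}$$

\begin{theorem}\label{thm1}
Fix the law of $Z$, $L\ge2$ and $M\ge1$. There is a constant $C$ such that, for every centered $Y$ with $\E\|Y\|^{L+1}\le M^{L+1}$,
\begin{enumerate}
\item[a)] $\A_L(Y)\le C\{D(Z+Y)+\E\|Y\|^{L+1}\}$;
\item[b)] if $Z$ is regular, $D_H(Z+Y)\le C\{\A_L(Y)+\E\|Y\|^{L+1}+\Prob(\|Y\|>M)^{1/2}\}$.
\end{enumerate}
\end{theorem}

To apply this to $Z+\Delta Y$, define an index $\ell$ as follows. If $Z$ is not normal, or if $\Gamma$ is a multiple of $I$, let $\ell$ be the smallest $j\ge2$ with $\osc\kappa_j>0$. Otherwise, let $\ell$ be the smallest $j\ge3$ such that either $\osc\kappa_j>0$, or $j\ge5$ and $\kappa_{j-2}\not\equiv0$.

\begin{corollary}\label{cor}
Assume that $\ell$ is finite and $\E\|Y\|^{2\ell}<\infty$. Let the observations be distributed as $Z+\Delta_nY$, with $0<\Delta_n\to0$. If $n\Delta_n^{2\ell}\to\infty$, the power of the test based on $T_n$ tends to one. If $Z$ is regular and $n\Delta_n^{2\ell}\to0$, no sequence of level $\alpha$ tests has limiting power above $\alpha$.
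\end{corollary}

\begin{remark}
For independent $Y$ and $Z$, the drift terms of even order in Theorem 3.2 of Bianco \textsl{et al.} (2015) vanish. Their rate is thus $n^{-1/(2m)}$, where $m\ge3$ is the first odd order at which $Y$ has a nonzero moment. In their simulations $Y$ has i.i.d.\ $\chi_1^2$ coordinates, so after centering $\ell=m=3$, and $n^{-1/6}$ is optimal for regular $Z$. In contrast, if $Z$ is not normal and $\Gamma$ is not a multiple of $I$, detection is possible at $n^{-1/4}$, even for symmetric $Y$.
\end{remark}

\subsection{Finite mixtures}

When $Y$ has at most $k$ atoms, the remainders in Theorem \ref{thm1} can be removed. The next result places no restriction on the weights or on the distances between the atoms.

\begin{theorem}\label{thm2}
Fix $k\ge2$ and $M\ge1$. Let $Y$ range over the centered vectors with at most $k$ atoms and $\|Y\|\le M$.
\begin{enumerate}
\item[a)] Let $\G$ be a weakly compact set of spherical laws that does not contain the point mass at $0$. There is $c>0$ such that, for all such $Y$ and all $Z$ with law in $\G$,
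$$D(Z+Y)\ge c\,\E\|Y\|^{2k}.$$
\item[b)] For each $Z$ there is $c>0$ such that $D(Z+Y)\ge c\,\A_{2k}(Y)$ for all such $Y$. If $Z$ is regular, there is also $C$ such that
$$c\,\A_{2k}(Y)\le D(Z+Y)\le D_H(Z+Y)\le C\,\A_{2k}(Y).$$
\end{enumerate}
\end{theorem}

For regular $Z$, Proposition \ref{prop} then shows that the sample size needed to detect any given mixture has order $\A_{2k}(Y)^{-2}$. The test achieves it without knowing $k$, the mixture or the radial law.

We now look for the worst case. A \textsl{$t$--design} is a finitely supported $Y$, not identically zero, such that $\E(a\tr Y)^j$ does not depend on $a\in\Sp$ for $1\le j\le t$. These are the Euclidean designs of Neumaier and Seidel (1988), and they include the spherical designs of Delsarte \textsl{et al.} (1977). Define
$$\tau=\tau(k,p)=\min\{t:\text{ no $t$--design in $\R^p$ has at most $k$ atoms}\}.$$
The classical lower bounds for the size of a design of strength $2e$ or $2e+1$, $e\ge1$, are
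$$N_{2e}=\binom{p+e-1}{e}+\binom{p+e-2}{e-1},\qquad N_{2e+1}=2\binom{p+e-1}{e},$$
see Lemma \ref{design}. Since $N_t\ge t+1$ and two antipodal points form a $1$--design, $2\le\tau\le k$.

Let $\M(\rho)$ be the set of laws of $\mu+\Sigma^{1/2}(Z+Y)$, where $Y$ is centered, has at most $k$ atoms, each of mass at least $w$, and satisfies $\|Y\|\le M$ and $\E\|Y\|^2\ge\rho^2$. We say that $\rho_n$ is the \textsl{detection rate} if the following two properties hold.
\begin{enumerate}
\item[(i)] For all $\alpha,\beta$ there is $C$ such that, for all $n$, the test based on $T_n$ has power at least $1-\beta$ on $\M(C\rho_n)$.
\item[(ii)] For all $\epsilon>0$ there is $c>0$ such that, for all $n$, some law in $\M(c\rho_n)$ gives power at most $\alpha+\epsilon$ to every test of level $\alpha$.
\end{enumerate}

\begin{theorem}\label{thm3}
Fix $k\ge2$ and $M\ge1$. There is $w_0=w_0(k,p)>0$ for which the following holds.
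\begin{enumerate}
\item[a)] If $Z$ is normal and $0\le w\le w_0$, the detection rate is $n^{-1/(4k)}$. It is unchanged if the law of $Z$ ranges over a set $\G$ as in Theorem \ref{thm2} that contains the normal law.
\item[b)] If $Z$ is regular and not normal and $0<w\le w_0$, the detection rate is $n^{-1/(2\tau)}$. If $k<N_\tau$, this also holds for $w=0$. In both cases, (i) holds without regularity.
\end{enumerate}
\end{theorem}

\begin{remark}
The normal law is therefore the only least favourable radial law. At any other one the exponent is at least doubled, since $\tau\le k$. The constants in b) depend on the law of $Z$. For laws that are not regular, such as the uniform distribution on a ball, we do not claim that the rate in b) is the best possible.
\end{remark}

\section{Values of the exponent}\label{values}

If some $(t-1)$--design has at most $k$ atoms and $k<N_t$, then $\tau=t$. With the designs in Delsarte \textsl{et al.} (1977), this gives Table \ref{tab}. Every row has $k<N_\tau$, so its rate holds with no restriction on the weights.

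\begin{table}[ht]
\centering\small
\begin{tabular}{cccll}
$p$&$k$&$\tau$&Rate&Least favourable centers\\\hline
$2$&any&$k$&$n^{-1/(2k)}$&regular polygon\\
any&$2\le k\le p$&$2$&$n^{-1/4}$&two antipodal points\\
any&$p+1\le k<2p$&$3$&$n^{-1/6}$&regular simplex\\
any&$2p\le k<p(p+3)/2$&$4$&$n^{-1/8}$&cross--polytope\\
$3$&$12\le k<16$&$6$&$n^{-1/12}$&icosahedron\\
$8$&$240\le k<450$&$8$&$n^{-1/16}$&roots of $E_8$\\
$24$&$196560\le k<573300$&$12$&$n^{-1/24}$&minimal vectors of the Leech lattice\\\hline
\end{tabular}
\caption{\label{tab}Detection rates for $k$ clusters with a regular law that is not normal.}
\end{table}

No closed form is known for the minimal size of a design in general, but the order of $\tau$ is easy to find. The polynomials of degree at most $t$ on $\Sp$ form a space of dimension $N_{2t}$. By Carath\'eodory's theorem, some $t$--design has at most $N_{2t}$ atoms. Hence $N_{\tau-1}\le k<N_{2\tau}$ when $\tau\ge3$. Since $N_t\asymp t^{p-1}$, we get $\tau\asymp k^{1/(p-1)}$ as $k\to\infty$.

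\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\app{Proofs of Proposition \ref{prop}, Theorem \ref{thm1} and Corollary \ref{cor}}

\noindent\textsc{Proof of Proposition \ref{prop}.} Let $P\in\Ell$ have parameters $\mu$ and $\Sigma$. For each value of $O$, the map $x\mapsto\mu+\Sigma^{1/2}O\Sigma^{-1/2}(x-\mu)$ preserves $P$ and the class of halfspaces. Averaging over $O$ gives $d(P_n^{\mu,\Sigma},P)\le d(P_n,P)$, so $T_n\le2\sqrt n\,d(P_n,P)$. For arbitrary $P$, we have $T_n\ge\sqrt n\{D(P)-d(P_n,P)\}$. The first two claims now follow from (\ref{vc}). The last one holds because the total variation distance between $P^n$ and $Q^n$ is at most $d_H(P^n,Q^n)\le\sqrt n\,d_H(P,Q)$. \qed

\medskip
From now on, $c$ and $C$ are positive constants that may change from line to line and do not depend on $Y$. Matrices carry the operator norm. Put $m_j(a)=\E(a\tr Y)^j$ and $S_L(Y)=\sum_{j=2}^L\osc\kappa_j$.

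For $a\in\Sp$, $\E(a\tr OY)^j$ is the average of $m_j$ over $\Sp$. Moreover, the powers $(a\tr y)^j$ span the homogeneous polynomials of degree $j$. Thus, if $F$ is a polynomial of degree at most $L$ whose nonconstant coefficients are bounded by $\|F\|$,
\begin{equation}\label{poly}
|\E F(Y)-\E F(OY)|\le C(p,L)\,\|F\|\sum_{j=1}^L\osc m_j .
\end{equation}
Moments and cumulants are polynomials in each other. Hence, for centered $Y$ with $\E\|Y\|^L\le M^L$,
\begin{equation}\label{momcum}
c\,S_L(Y)\le\sum_{j=1}^L\osc m_j\le C\,S_L(Y).
\end{equation}

The following lemma eliminates the unknown radial law of the approximating elliptical distribution.

\begin{lemma}\label{inv}
Let $P$ have characteristic function $\varphi$, with $P(\|x\|\le R)\ge3/4$. Let $Q\in\Ell$ have parameters $\mu$ and $\Sigma$, and assume that $\eta=d(P,Q)<1/4$. Put $B=\Sigma^{-1}/\|\Sigma^{-1}\|$. For an antisymmetric matrix $\Omega$ with $\|\Omega\|\le1$, define $Vg(\xi)=(B\Omega\xi)\tr\nabla g(\xi)$. Then $\|\mu\|\le R$ and, for every $C^2$ function $g$ supported in the unit ball,
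\begin{equation}\label{weak}
\Big|\int\varphi(\xi)e^{-i\mu\tr\xi}\,Vg(\xi)\,d\xi\Big|\le C(p,R)\,\|g\|_{C^2}\,\eta .
\end{equation}
\end{lemma}

\begin{proof}
A closed halfspace with $\mu$ on its boundary has $Q$--measure at least $1/2$, and so $P$--measure above $1/4$. It therefore meets the ball of radius $R$, which gives $\|\mu\|\le R$.

The flow $\exp(sB\Omega)$ preserves volume, since $\operatorname{tr}(B\Omega)=0$. It preserves $\xi\tr\Sigma\xi$, since $\Sigma B\Omega$ is antisymmetric. As $\varphi_Q(\xi)e^{-i\mu\tr\xi}$ is a function of $\xi\tr\Sigma\xi$, the integral in (\ref{weak}) vanishes when $\varphi$ is replaced by $\varphi_Q$. Put $u=e^{-i\mu\tr\xi}Vg$. In polar coordinates,
$$\int(\varphi-\varphi_Q)u=\frac12\int_{\Sp}\int F_\theta(\theta\tr x)\,(P-Q)(dx)\,d\theta,\qquad F_\theta(y)=\int_{-1}^1e^{iry}u(r\theta)|r|^{p-1}dr .$$
Integration by parts bounds the inner integral by $\eta\|F_\theta'\|_{L^1}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|F_\theta'\|_{L^1}\le C\|(1+|y|)F_\theta'\|_{L^2}\le C\|u\|_{C^1}\le C\|g\|_{C^2}$.
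\end{proof}

We apply the lemma to the law of $Z+Y$, with $\E\|Y\|^2\le M^2$. Write $\E e^{i\xi\tr Z}=\psi(\|\xi\|)$. For $\|\xi\|\le1/M$ we have $|\varphi_Y(\xi)-1|\le1/2$, so we may define
$$\Lambda(\xi)=\log\varphi_Y(\xi)-i\mu\tr\xi,\qquad q(\theta)=\theta\tr B\Omega\theta .$$
Let $\chi\in C_c^\infty(0,1/M)$ and let $h$ be smooth on $\Sp$. Put $u(r\theta)=r^{1-p}\chi(r)h(\theta)$ and take $g=e^{-\Lambda}u$ in (\ref{weak}). The integral becomes $\int\psi(\|\xi\|)(Vu-uV\Lambda)\,d\xi$.

If $\psi$ is smooth, $V$ maps $\psi(\|\xi\|)$ to $r\psi'(r)q(\theta)$. As $V$ is divergence free,
$$\int\psi(\|\xi\|)\,Vu\,d\xi=-\langle r\psi',\chi\rangle\int_{\Sp}hq,\qquad\text{where }\ \langle r\psi',\chi\rangle=-\int\psi\,(r\chi)'\,dr .$$
By uniform approximation, this identity holds for every continuous $\psi$. We conclude that
\begin{equation}\label{key}
\Big|\int\psi(r)\chi(r)\int_{\Sp}h(\theta)\,V\Lambda(r\theta)\,d\theta\,dr+\langle r\psi',\chi\rangle\int_{\Sp}hq\Big|\le C(p,R,M,\chi,h)\,\eta .
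\end{equation}

Let $\Lambda_1(\xi)=-i\mu\tr\xi$ and $\Lambda_j=i^j\kappa_j/j!$ for $j\ge2$. Since $|\varphi_Y|\ge1/2$, the chain rule and H\"older's inequality bound the derivatives of $\Lambda$ of order $L+1$ by $C\,\E\|Y\|^{L+1}$. Taylor's formula for $\nabla\Lambda$ gives, for $r\le1/M$,
\begin{equation}\label{taylor}
\Big|V\Lambda(r\theta)-\sum_{j=1}^Lr^j\,V\Lambda_j(\theta)\Big|\le C(p,L)\,r^{L+1}\,\E\|Y\|^{L+1}.
\end{equation}
Each $V\Lambda_j$ is a homogeneous polynomial of degree $j$.

\medskip
\noindent\textsc{Proof of Theorem \ref{thm1}.} \textsl{Step 1: reduction of the normal case.} Let $Z$ be normal, let $s$ be the largest eigenvalue of $\Gamma$, and put $A=(1+s)^{1/2}(I+\Gamma)^{-1/2}$. Then $0\le A^2-I\le sI$. Define $Y^*=AY+G$, with $G\sim N(0,A^2-I)$ independent of $(Y,Z)$. We have $A(Z+Y)\sim Z+Y^*$, so $D$ and $D_H$ do not change when $Y$ is replaced by $Y^*$.

The covariance of $Y^*$ is $sI$, and its cumulants of order $j\ge3$ are $\kappa_j(A\,\cdot)$. Hence $S_L(Y^*)$ and $\A_L(Y)$ agree up to constant factors. Since $s\le\E\|Y\|^2$, we have $\E\|Y^*\|^{L+1}\le C\,\E\|Y\|^{L+1}$. Finally, with $M^*=M(1+M^2)^{1/2}+1$,
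$$\Prob(\|Y^*\|>M^*)\le\Prob(\|Y\|>M)+\E\|G\|^{2L+2}\le\Prob(\|Y\|>M)+C(\E\|Y\|^{L+1})^2 .$$
After enlarging $M$, it thus suffices to prove a) and b) with $S_L$ in place of $\A_L$, assuming that $\Gamma=sI$ when $Z$ is normal.

\smallskip
\textsl{Step 2: linear independence.} The functions $r^j\psi(r)$, $j\ge1$, are linearly independent on $(0,1/M)$, because $\psi>0$ near $0$. We claim that, if $Z$ is not normal, the distribution $r\psi'$ is not a linear combination of those with even $j$.

Otherwise, solving the differential equation shows that $\psi=e^F$ on $[0,1/M)$ for an even polynomial $F$. The characteristic function of $Z_1$ then equals $e^F$ near $0$. We use two classical facts (Lukacs, 1970, Chapter 7). First, a characteristic function that is analytic near $0$ is analytic on the real line, so the equality holds everywhere. Second, by Marcinkiewicz's theorem, if $F$ is a polynomial and $e^F$ is a characteristic function, then $\deg F\le2$. Hence $Z$ is normal or zero, a contradiction.

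\smallskip
\textsl{Step 3: proof of a).} As $S_L(Y)\le C$, we may assume that $D(Z+Y)<1/4$. Take any $Q$ as in Lemma \ref{inv}, where $R$ depends only on $Z$ and $M$, and put $\eta'=\eta+\E\|Y\|^{L+1}$. By (\ref{key}) and (\ref{taylor}), for fixed $\chi$ and $h$,
\begin{equation}\label{lin}
\Big|\sum_{j=1}^L\langle r^j\psi,\chi\rangle\int_{\Sp}h\,V\Lambda_j+\langle r\psi',\chi\rangle\int_{\Sp}hq\Big|\le C\eta' .
\end{equation}
Let $h$ run over the monomials of degree at most $L$. If $h$ is odd, only the terms with odd $j$ remain. If $h$ is even, only the terms with even $j$ and the last term remain.

When $Z$ is not normal, the remaining functionals of $\chi$ are linearly independent in both cases, by Step 2. We may thus fix finitely many $\chi$ that isolate each term. This gives
\begin{equation}\label{small}
\max_{\Sp}|q|+\max_{j\le L}\max_{\Sp}|V\Lambda_j|\le C\eta' .
\end{equation}
When $Z$ is normal, $r\psi'=-r^2\psi$ and $V\Lambda_2=-sq$ on $\Sp$. The last term of (\ref{lin}) merges with the term $j=2$ into $-(1+s)\langle r^2\psi,\chi\rangle\int hq$. The independence of the functions $r^j\psi$ again gives (\ref{small}).

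The bound (\ref{small}) is uniform in $\Omega$. Let $e_1,e_2$ be orthonormal eigenvectors of $B$ with eigenvalues $\lambda_1,\lambda_2$. For $\Omega=e_1e_2\tr-e_2e_1\tr$ we get $q(\theta)=(\lambda_1-\lambda_2)(e_1\tr\theta)(e_2\tr\theta)$. As the largest eigenvalue of $B$ is $1$, it follows that $\|B-I\|\le C\eta'$. Together with (\ref{small}), this yields $|(\Omega\theta)\tr\nabla\kappa_j(\theta)|\le C\eta'$ for all $\Omega$, all $\theta\in\Sp$ and $2\le j\le L$. Integrating along great circles gives $\osc\kappa_j\le C\eta'$. Taking the infimum over $Q$ proves a).

\smallskip
\textsl{Step 4: proof of b).} Let $Y^\circ=Y\,1\{\|Y\|\le M\}$. The squared Hellinger distance between $Z+Y$ and $Z+Y^\circ$ is at most $2\,\Prob(\|Y\|>M)$. The moments of $Y$ and $Y^\circ$ of order at most $L$ differ by at most $C\,\E\|Y\|^{L+1}$.

Let $f_1(x)=\E f(x-Y^\circ)$ be the density of $Z+Y^\circ$, and let $f_2(x)=\E f(x-OY^\circ)$, which is a spherical density. Expand $f$ to order $L$ around $x$ and use (\ref{poly}) and (\ref{momcum}) to get
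$$|f_1(x)-f_2(x)|\le C\{S_L(Y)+\E\|Y\|^{L+1}\}\max_{1\le j\le L+1}\ \sup_{\|y\|\le M}\|\nabla^jf(x+y)\| .$$
Now $f_1(x)\ge\inf_{\|y\|\le M}f(x+y)$ and $d_H^2(f_1,f_2)\le\int(f_1-f_2)^2/f_1$, so b) follows from the regularity of $Z$. \qed

\medskip
\noindent\textsc{Proof of Corollary \ref{cor}.} We first check that $\A_\ell(\Delta Y)\asymp\Delta^\ell$ as $\Delta\to0$. This is immediate unless $Z$ is normal and $\Gamma$ is not a multiple of $I$. In that case the $j$th term is $\Delta^j\osc\kappa_j((I+\Delta^2\Gamma)^{-1/2}\,\cdot)$. It has order $\Delta^j$ if $\osc\kappa_j>0$. It has order $\Delta^{j+2}$ if $\kappa_j(a)=b\|a\|^j$ with $b\ne0$. Otherwise it vanishes. The claim follows from the definition of $\ell$.

Apply Theorem \ref{thm1} with $L=\ell$ and $M=1$, noting that $\Prob(\Delta\|Y\|>1)\le\Delta^{2\ell}\E\|Y\|^{2\ell}$. For small $\Delta$, $D(Z+\Delta Y)/\Delta^\ell$ is bounded away from zero and, if $Z$ is regular, $D_H(Z+\Delta Y)/\Delta^\ell$ is bounded. Proposition \ref{prop} concludes the proof. \qed

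\app{Proofs of Theorems \ref{thm2} and \ref{thm3}}

For a complex random variable $W$, let $\kappa_j[W]$ be the usual cumulant polynomial evaluated at $\E W,\dots,\E W^j$. Let $W=Y_1+iY_2$ and $\theta=(\cos\omega,\sin\omega,0,\dots,0)\tr$. Then $\theta\tr Y=(e^{-i\omega}W+e^{i\omega}\overline W)/2$, and the multilinearity of cumulants gives
\begin{equation}\label{fourier}
\frac1{2\pi}\int_0^{2\pi}e^{ij\omega}\kappa_j(\theta)\,d\omega=2^{-j}\kappa_j[W].
\end{equation}

\noindent\textsc{Proof of Theorem \ref{thm2}.} a) Projection on a coordinate plane maps elliptical laws to elliptical laws, so it does not increase $D$. It also preserves the assumptions on $\G$. For some such plane it decreases $\E\|Y\|^{2k}$ by at most a constant factor. We may therefore assume that $p=2$.

We use Lemma \ref{inv} with $\Omega$ the rotation by $\pi/2$, so that $(\Omega\xi)\tr\nabla=\partial/\partial\omega$. By tightness, one value of $R$ serves for all $Z$ and $Y$.

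\smallskip
\textsl{Step 1: for each $\delta>0$ there is $\eta_0\in(0,1/4)$ such that $\eta\le\eta_0$ implies $\|B-I\|\le\delta$.} Suppose not, and take a sequence with $\eta\to0$ and $\|B-I\|>\delta$. Along a subsequence, $\mu$, $B$ and the laws of $Z$ and $Y$ converge. We keep the same symbols for the limits. The limit $B$ is positive semidefinite, has norm one and is not a multiple of $I$, so $q\not\equiv0$. The left-hand sides of (\ref{weak}) and (\ref{key}) vanish in the limit.

Taking $h=q$ in (\ref{key}) gives $r\psi'=F\psi$ on $(0,1/M)$, where
$$F(r)=-\int q(\theta)\,V\Lambda(r\theta)\,d\theta\Big/\int q^2 .$$
The function $F$ is even, vanishes at $0$, and is analytic near $0$ because $Y$ is bounded. Thus $\psi$ coincides near $0$ with an even analytic function, and $Z$ has moments of all orders.

Put $X=Z+Y-\mu$. Its characteristic function is smooth and, by (\ref{weak}), it is annihilated by $V$ near $0$. Hence so is each polynomial $v_j(\xi)=\E(\xi\tr X)^j$. Write $v_2(\xi)=\xi\tr S\xi$, with $S$ positive definite. The equation $Vv_2=0$ says that the $2\times2$ matrix $SB\Omega$ is antisymmetric, so $B$ is a nonzero multiple of $S^{-1}$. The orbits of $V$ are then the ellipses on which $v_2$ is constant. We obtain polynomial identities $v_j=b_jv_2^{j/2}$, with $b_j=0$ for odd $j$.

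The $b_j$ are the moments of $a\tr X$ for any $a$ with $v_2(a)=1$. This variable has infinite support, because $a\tr Z$ has a density conditionally on $Z\ne0$. Therefore the matrix $(b_{j+l})_{0\le j,l\le k}$ is nonsingular.

Now evaluate the identities at the complex vector $\xi=(1,i)\tr$, and let $\zeta^2=v_2(\xi)$. Rotation invariance gives $\E(Z_1+iZ_2)^j=0$ for $j\ge1$. Hence
$$b_j\zeta^j=v_j(\xi)=\E(W-\mu_1-i\mu_2)^j .$$
Since $W$ has at most $k$ atoms, the matrix $(b_{j+l}\zeta^{j+l})_{0\le j,l\le k}$ has rank at most $k$. This forces $\zeta=0$, that is, $S_{11}-S_{22}+2iS_{12}=0$. Then $S$, and hence $B$, is a multiple of $I$, a contradiction.

\smallskip
\textsl{Step 2: a bound on the complex cumulants.} Fix $\chi_1,\dots,\chi_{2k}\in C_c^\infty(0,1)$ such that $(\int\chi_l(r)r^jdr)_{1\le l,j\le2k}$ is the identity matrix. By tightness, $\psi(r)\to1$ as $r\to0$, uniformly over $\G$. So for all sufficiently small $r_0\le1/M$, the matrix $(\int\psi(r_0r)\chi_l(r)r^jdr)_{l,j}$ has an inverse of norm at most $2$.

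Let $3\le m\le2k$ and $h=e^{im\omega}$. Then $\int hq=0$, as $q$ is quadratic. Use (\ref{key}) with $\chi(r)=r_0^{-1}\chi_l(r/r_0)$ and (\ref{taylor}) with $L=2k$, and invert the matrix. This gives
$$r_0^m\Big|\int h\,V\Lambda_m\Big|\le C(r_0)\,\eta+Cr_0^{2k+1}\E\|Y\|^{2k+1},$$
where the second constant does not depend on $r_0$. On the circle, $V\kappa_m$ differs from $\partial\kappa_m/\partial\omega$ by at most $C\|B-I\|\,\E\|Y\|^m$. Integrating by parts, and using (\ref{fourier}) and $|W|=\|Y\|\le M$, we get
\begin{equation}\label{absorb}
|\kappa_m[W]|\le C(r_0)\,\eta+C_1\,(r_0+\|B-I\|)\,\E|W|^m,\qquad3\le m\le2k,
\end{equation}
with $C_1$ independent of $r_0$.

\smallskip
\textsl{Step 3: conclusion.} By Lemma \ref{atoms}, $|\kappa_m[W]|\ge\gamma_k\E|W|^m$ for some $m$ in this range. Fix $r_0$ and $\delta$ with $C_1(r_0+\delta)\le\gamma_k/2$, and take $\eta_0$ from Step 1. If $\eta\le\eta_0$, then (\ref{absorb}) gives $\E|W|^m\le C\eta$, and so $\E\|Y\|^{2k}\le C\eta$. This proves a) when $D(Z+Y)<\eta_0$. Otherwise, a) follows from $\E\|Y\|^{2k}\le M^{2k}$.

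\smallskip
b) Theorem \ref{thm1}a) with $L=2k$, and part a) with $\G$ a single law, give
$$\A_{2k}(Y)\le C\{D(Z+Y)+M\,\E\|Y\|^{2k}\}\le C\,D(Z+Y).$$
By Theorem \ref{thm1}b), it remains to show that $\E\|Y\|^{2k+1}\le C\A_{2k}(Y)$. Order the coordinates so that $\E\|Y\|^{2k+1}\le C\,\E|W|^{2k+1}$. With $m$ as in Lemma \ref{atoms}, (\ref{fourier}) yields
$$\E|W|^{2k+1}\le C\,\E|W|^m\le C|\kappa_m[W]|\le C\osc\kappa_m .$$
This settles the case where $Z$ is not normal. If $Z$ is normal, we apply the same bound to $(I+\Gamma)^{-1/2}Y$, whose norm is comparable with $\|Y\|$, and recall that $m\ge3$. \qed

\medskip
\noindent\textsc{Proof of Theorem \ref{thm3}.} Put $\sigma^2=\E\|Y\|^2\le M^2$. By Proposition \ref{prop}, property (i) follows from $D(Z+Y)\ge c\sigma^{2k}$ in a), and from $D(Z+Y)\ge c\sigma^\tau$ in b). The first bound is given by Theorem \ref{thm2}a) and Jensen's inequality. For the second, by Theorem \ref{thm2}b), it suffices to show that $S_\tau(Y)\ge c\sigma^\tau$.

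If $w>0$, the laws of $Y/\sigma$ lie in the compact set of centered laws with second moment one and at most $k$ atoms, each of mass at least $w$. On this set $S_\tau$ is continuous. It is also positive, since the set contains no $\tau$--design. Hence $S_\tau(Y)\ge\min(\sigma^2,\sigma^\tau)S_\tau(Y/\sigma)\ge c\sigma^\tau$. If $w=0$ and $k<N_\tau$, Lemma \ref{design} applied to $Y/\sigma$ gives $\sum_{j\le\tau}\sigma^{-j}\osc m_j\ge c$. The bound then follows from (\ref{momcum}).

For (ii) in b), let $Y_0$ be a $(\tau-1)$--design with at most $k$ atoms and $\E\|Y_0\|^2=1$. It is centered, and $\A_{2k}(\Delta Y_0)\le C\Delta^\tau$ for $\Delta\le1$. For (ii) in a), let $Y_0=(U,0,\dots,0)\tr$, where the law of $U$ is the $k$--point Gauss quadrature rule of $N(0,1)$. The moments of $U$ are normal up to order $2k-1$, so its cumulants of orders $3$ to $2k-1$ vanish and $\A_{2k}(\Delta Y_0)\le C\Delta^{2k}$.

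Let $w_0$ be the smallest mass of an atom in these two laws. Take $\Delta=c\rho_n$, with $c$ so small that $\Delta\le1$ and $\Delta\|Y_0\|\le M$. Theorem \ref{thm2}b) gives $\sqrt n\,D_H(Z+\Delta Y_0)\le Cc^2$, with $C$ independent of $c$. Property (ii) follows from Proposition \ref{prop}. \qed

\app{Two lemmas on finitely supported laws}

\begin{lemma}\label{atoms}
For each $k\ge2$ there is $\gamma_k>0$ such that every centered complex random variable $W$ with at most $k$ atoms satisfies $|\kappa_m[W]|\ge\gamma_k\E|W|^m$ for some $3\le m\le2k$.
\end{lemma}

\begin{proof}
We first show that $\kappa_3[W]=\dots=\kappa_{2k}[W]=0$ implies $W=0$. In that case $\E W^j=b_j\zeta^j$ for $j\le2k$, where $\zeta^2=\kappa_2[W]$ and the $b_j$ are the moments of $N(0,1)$. The matrix $(\E W^{j+l})_{0\le j,l\le k}$ is singular and $(b_{j+l})_{0\le j,l\le k}$ is not, so $\zeta=0$. Then $\E W=\dots=\E W^k=0$, and Vandermonde's determinant shows that $W$ has no nonzero atom.

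Now let $k\ge2$ be the smallest integer for which the lemma fails, and put $a_m=\E|W|^m$. There is a sequence of nonzero variables $W$ along which $\kappa_m[W]=o(a_m)$ for all $3\le m\le2k$. Rescale them so that $\max|W|=1$. Then $a_m$ is nonincreasing in $m$. Pass to a subsequence along which the number of atoms is constant and all atoms and masses converge.

Call an atom outer if its limit is not zero, and inner otherwise. Let $\nu\ge1$ be the number of outer atoms and $\epsilon$ their total mass. By the first paragraph the limit of $W$ is zero, so $\epsilon\to0$ and $\nu\le k-1$. Put $s=2k-\nu$. Along a further subsequence, one of two cases occurs.

\textsl{Case 1: $a_s=O(\epsilon)$.} Then $a_j=O(\epsilon^{\min(1,j/s)})$ for all $j$. Let $s<m\le2k$. The difference $\E W^m-\kappa_m[W]$ is a combination of products of two or more moments whose orders add up to $m$. Each product is therefore $o(\epsilon)$, and so $\E W^m=o(\epsilon)$. The inner atoms contribute $o(a_s)=o(\epsilon)$ to $\E W^m$. Hence any limit of the conditional law of $W$ on its outer atoms has $\nu$ consecutive vanishing moments. This limit has at most $\nu$ atoms, all nonzero, which Vandermonde's determinant rules out.

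\textsl{Case 2: $\epsilon=o(a_s)$.} Let $W'$ be $W$ conditioned on its inner atoms and then centered. This changes each absolute moment and each cumulant by $O(\epsilon)$, which is $o(a_m)$ for $m\le s$. Thus $\E|W'|^m/a_m\to1$ and $\kappa_m[W']=o(\E|W'|^m)$ for $3\le m\le s$. In particular $W'$ is not zero, so $k-\nu\ge2$. Since $2(k-\nu)\le s$, the lemma fails for $k-\nu$, contrary to the choice of $k$.
\end{proof}

The next lemma is a quantitative form of the bounds of Delsarte \textsl{et al.} (1977) and M\"oller (1979).

\begin{lemma}\label{design}
Let $t\ge2$ and $k<N_t$. There is $c>0$ such that $\sum_{j=1}^t\osc m_j\ge c$ for every $Y$ with at most $k$ atoms and $\E\|Y\|^2=1$.
\end{lemma}

\begin{proof}
Denote the sum by $\epsilon$, and let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability on $\Sp$. Note that $\E\|Y\|^{2j}\ge1$ for all integers $j\ge0$.

Let $t=2e$. The sums $u=u_0+\dots+u_e$, with $u_j$ harmonic and homogeneous of degree $j$, form a space of dimension $N_t>k$. Hence one of them vanishes at all the atoms and has $\sum_j\|u_j\|_2^2=1$. Then $\E u(Y)^2=0$, while orthogonality gives $\E u(OY)^2=\sum_j\|u_j\|_2^2\,\E\|Y\|^{2j}\ge1$. By (\ref{poly}), $1\le C\epsilon$.

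Let $t=2e+1$. Since $k$ sufficiently thin bands cannot cover $\Sp$, there is $a\in\Sp$ with $|a\tr y|\ge c_0\|y\|$ at every atom $y$, where $c_0=c_0(k,p)>0$. Changing the sign of $a$ if needed, fewer than $N_t/2$ atoms have $a\tr y<0$. The homogeneous polynomials of degree $e$ form a space of dimension $N_t/2$. So one of them, $u$, vanishes at these atoms and has $\|u\|_2=1$.

By (\ref{poly}), $\E u(Y)^2\ge1-C\epsilon$. The polynomial $(a\tr y)u(y)^2$ is odd, so its expectation at $OY$ is zero. Using (\ref{poly}) again, for every $\lambda>0$,
$$C\epsilon\ge\E\{(a\tr Y)u(Y)^2\}\ge c_0\lambda\,\E\big[u(Y)^2\,1\{\|Y\|>\lambda\}\big]\ge c_0\lambda\,(1-C\epsilon-C\lambda^{2e}).$$
Fixing a small $\lambda$ shows that $\epsilon$ is bounded away from zero.
\end{proof}

\section*{References}
\footnotesize
\begin{description}
\item Albisetti, I., Balabdaoui, F. and Holzmann, H., 2020. Testing for spherical and elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{180}, 104667.
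\item Babi\'c, S., Gelbgras, L., Hallin, M. and Ley, C., 2021. Optimal tests for elliptical symmetry: specified and unspecified location. \textsl{Bernoulli}, \textbf{27}, 2189--2216.
\item Bandeira, A., Niles-Weed, J. and Rigollet, P., 2019. Optimal rates of estimation for multi-reference alignment. \textsl{Math. Stat. Learn.}, \textbf{2}, 25--75.
\item Beran, R., 1979. Testing for ellipsoidal symmetry of a multivariate density. \textsl{Ann. Statist.}, \textbf{7}, 150--162.
\item Bianco, A. M., Boente, G. and Rodrigues, I. M., 2015. Conditional tests for elliptical symmetry using robust estimators. arXiv:1502.05600.
\item Bordes, L., Mottelet, S. and Vandekerkhove, P., 2006. Semiparametric estimation of a two-component mixture model. \textsl{Ann. Statist.}, \textbf{34}, 1204--1232.
\item Chen, J., 1995. Optimal rate of convergence for finite mixture models. \textsl{Ann. Statist.}, \textbf{23}, 221--233.
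\item Delsarte, P., Goethals, J. M. and Seidel, J. J., 1977. Spherical codes and designs. \textsl{Geom. Dedicata}, \textbf{6}, 363--388.
\item Devroye, L. and Lugosi, G., 2001. \textsl{Combinatorial Methods in Density Estimation}. Springer, New York.
\item Donoho, D. L. and Liu, R. C., 1988. The ``automatic'' robustness of minimum distance functionals. \textsl{Ann. Statist.}, \textbf{16}, 552--586.
\item Hallin, M. and Ley, C., 2014. Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \textsl{Bernoulli}, \textbf{20}, 1432--1453.
\item Heinrich, P. and Kahn, J., 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. \textsl{Ann. Statist.}, \textbf{46}, 2844--2870.
\item Hundrieser, S., Manole, T., Litskevich, D. and Munk, A., 2025. Local Poisson deconvolution for discrete signals. Preprint.
\item Hunter, D. R., Wang, S. and Hettmansperger, T. P., 2007. Inference for mixtures of symmetric distributions. \textsl{Ann. Statist.}, \textbf{35}, 224--251.
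\item Koltchinskii, V. and Sakhanenko, L., 2000. Testing for ellipsoidal symmetry of a multivariate distribution. In: \textsl{High Dimensional Probability II}, Birkh\"auser, pp. 493--510.
\item Lindsay, B. G., 1989. Moment matrices: applications in mixtures. \textsl{Ann. Statist.}, \textbf{17}, 722--740.
\item Lukacs, E., 1970. \textsl{Characteristic Functions}, 2nd edition. Griffin, London.
\item M\"oller, H. M., 1979. Lower bounds for the number of nodes in cubature formulae. In: \textsl{Numerische Integration}, Birkh\"auser, pp. 221--230.
\item Neumaier, A. and Seidel, J. J., 1988. Discrete measures for spherical designs, eutactic stars and lattices. \textsl{Indag. Math.}, \textbf{50}, 321--334.
\item Tang, Y. and Li, B., 2024. A nonparametric test for elliptical distribution based on kernel embedding of probabilities. \textsl{Ann. Statist.}, \textbf{52}, 2349--2374.
\item Wu, W., Yang, B., Deng, M. and Guo, X., 2026. A new test for high-dimensional elliptical distributions. arXiv:2607.11304.
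\item Wu, Y. and Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. \textsl{Ann. Statist.}, \textbf{48}, 1981--2007.
\item Zhang, H. and Feng, L., 2026. High-dimensional tests for elliptical models via radial--directional dependence. arXiv:2605.03592.
\item Zhu, L.-X. and Neuhaus, G., 2003. Conditional tests for elliptical symmetry. \textsl{J. Multivariate Anal.}, \textbf{84}, 284--298.
\end{description}

\end{document}
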